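# Sharp Estimation Error for Fair Learning with Resampled Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sohn, Song and Lin (2024) train a fair predictor against a neural discriminator and bound its estimation error by order $(1+\lambda)/\sqrt n$, where $\lambda$ is the weight on fairness. For the same estimator, with $p$ covariates and fixed hidden widths, this work improves the bound to
$$\sqrt{\frac{1+\lambda\,p\log(1+\lambda/p)}{n}}$$
whenever this quantity is at most one. For fixed $p$, consistency therefore holds when $\lambda=o(n/\log n)$, instead of $\lambda=o(\sqrt n)$. For ReLU networks and the absolute loss, we prove a matching lower bound, including the logarithm, for every estimator with values in the model class. The upper bound also covers permuted sensitive attributes and the penalty for separation.

## 1 INTRODUCTION

A common way to make a score $h(X)$ fair toward a sensitive attribute $A$ is to add $\lambda$ times a measure of their dependence to the risk. The sampler-based penalty of Sohn et al. (2024) applies to discrete, continuous and mixed attributes. It measures how well a network distinguishes $(h(X),A)$ from $(h(X),A')$, where $A'$ is an independent copy of $A$.

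A fixed weight generally leaves some dependence even with unlimited data. To remove it, $\lambda$ must grow with $n$, so the dependence of the error on $\lambda$ decides how much fairness a sample can support. Theorem 1 of Sohn et al. (2024) is linear in $\lambda$ and becomes uninformative at $\lambda\asymp\sqrt n$. This paper makes three contributions.

- First, under the same assumptions on the networks, we replace the factor $\lambda$ by $\sqrt{\lambda N(\lambda)}$. The effective dimension $N(\lambda)$ is at most $\lambda$ and grows logarithmically for a given architecture.
- Second, we prove matching lower bounds. They identify the exact condition on $(n,\lambda,p)$ for uniform consistency, for both the absolute and the cross-entropy loss.
- Third, we treat $A'$ recycled from the training sample, extend the result to separation with an estimated density ratio, and correct the earlier bound on the loss of utility.

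## 2 RELATED WORKS

**Error bounds for fairness penalties.** Fukuchi and Sakuma (2015) analyzed fair learning with $f$-divergences, and Romano et al. (2020) trained against resampled attributes. Zhou et al. (2025) and Shi et al. (2025) bounded the excess risk of penalized fair representations, the latter with constants that depend on the penalty weights. The closest result is Theorem 1 of Sohn et al. (2024), which uses uniform convergence over all discriminators. We know of no sharper bound for their estimator and no lower bound for their objective. Table 1 gives the comparison.

*Table 1: Guarantees for fixed hidden widths.*

| | Sohn et al. (2024) | This work |
|---|---|---|
| Error due to the penalty | $\lambda/\sqrt n$ | $\sqrt{\lambda p\log(1+\lambda/p)/n}$ |
| Consistency for fixed $p$ | $\lambda=o(\sqrt n)$ | $\lambda=o(n/\log n)$ |
| Lower bound | none | matching (Theorem 2) |
| $A'$ in the proof | independent draws | also recycled from the sample |
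| Criterion | independence | independence and separation |

**Localization in min-max estimation.** Our upper bound uses local Rademacher complexities (Bartlett et al., 2005). Rescaling a star-shaped adversary is an idea from Dikkala et al. (2020), who studied quadratic games; Gu et al. (2024) analyze a quadratic adversarial penalty. For generative adversarial networks, Belomestny et al. (2021) proved an oracle inequality whose remainder has the same shape as (2) below. That inequality contains the approximation error of the discriminator, whereas ours needs no approximation property.

## 3 METHODOLOGY

### 3.1 Penalty for Independence

We recall the procedure of Sohn et al. (2024). Let $(X_i,A_i,Y_i)_{i\le n}$, $n\ge2$, be i.i.d. with law $P$. Let $Q$ be the law of $(X,A',Y)$, where $A'$ is an independent copy of $A$. The risk is $R(h)=\mathbf E L(Y,h(X))$, with empirical version $\hat R$. With $\sigma$ the sigmoid function, put
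$$\phi(z)=\log(2\sigma(z))=z/2-\log\cosh(z/2).$$
This function is concave, increasing and 1-Lipschitz, and $\phi(0)=0$. For a discriminator $\sigma(f)$, write $g(x,a)=f(h(x),a)$ and
$$J(h;f)=P\phi(g)+Q\phi(-g),\qquad J(h)=\sup_{f\in\mathcal F}J(h;f).$$
Thus $J$ is their penalty $R_F$ plus $2\log2$. The empirical version $\hat J$ replaces $P$ by the empirical law $P_n$. It replaces $Q$ by an average $\hat Q$ over one of the following collections:

- **(S1)** the triples $(X_i,A_i',Y_i)$ with fresh independent draws $A_i'$;
- **(S2)** the triples $(X_i,A_{\pi(i)},Y_i)$ with an independent uniform permutation $\pi$;
- **(S3)** all triples $(X_i,A_j,Y_i)$ with $i\ne j$, which is the mean of their minibatch construction.

The estimator and its error are
$$\hat h\in\arg\min_{h\in\mathcal H}\{\hat R(h)+\lambda\hat J(h)\},\qquad \mathcal E(h)=d(h;\lambda)-\min_{\mathcal H}d(\cdot\,;\lambda),\tag{1}$$
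where $d(h;\lambda)=R(h)+\lambda J(h)$ and $\lambda>0$.

### 3.2 Penalty for Separation

For separation, $h(X)\perp A\mid Y$, the discriminator also receives $y$. Write $Q_0$ for the law of $(X,A',Y)$ and $\beta=dP_{A,Y}/d(P_A\otimes P_Y)$. The penalty $J$ is defined with $Q=\beta Q_0$. In $\hat J$, each resampled triple $(x,a,y)$ carries an estimated weight $\hat\beta(a,y)$.

## 4 THEORY

We keep the setting of Sohn et al. (2024). The covariates lie in the ball of radius $B$ in $\mathbb R^p$, $A\in[0,1]^l$, and $Y\in[0,1]$. The loss is the absolute error or the cross-entropy of $\sigma(h)$. The classes $\mathcal H$ and $\mathcal F$ consist of fully connected networks without intercepts, with Lipschitz activations, a linear output, and a Frobenius bound on each weight matrix. The minima in (1) exist by compactness. Let $\mathcal L=\{L(y,h(x))\}$ and $\mathcal D=\{f(h(x),a)\}$, and let $b\geq1$ bound all functions in both classes in absolute value.

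The symbol $C_0$ denotes absolute constants. Other positive constants $c,C,c_1,C_1,\dots$ may depend on $B$, $l$, the depths, the norm bounds and the activations. They depend on the hidden widths only if some activation is not ReLU. They never depend on $n$, $\lambda$, $p$ or $P$.

**Definition 1 (Price of Fairness and Effective Dimension).** Let $k_\nu$ be the number of inputs of unit $\nu$, where $\nu$ ranges over the hidden and output units of both networks. Define
$$G=\min_{\mathcal H}d(\cdot\,;\lambda)-\min_{\mathcal H}R,\qquad N(z)=\min\Big\{z,\ \sum_\nu k_\nu\log(e+z/k_\nu)\Big\}.$$

Since $0\in\mathcal F$, we have $J\ge0$. Since $\phi(z)+\phi(-z)\le0$, every score independent of $A$ has $J=0$. Taking $h=0$ gives $0\le G\le R(0)\le1$. For fixed hidden widths, the inequality $\log(e+z)\le p\log(e+z/p)$ gives $N(z)\asymp p\log(1+z/p)$.

**Theorem 1 (Estimation Error).** *Use any of (S1)–(S3). Fix $t\ge1$ and a positive $\Gamma\ge G$, and put $\zeta=\{N(\lambda/\Gamma)+t\}/n$. With probability at least $1-2e^{-t}$,*
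$$\mathcal E(\hat h)\le C\Big(\sqrt{t/n}+\sqrt{\Gamma\lambda\zeta}+\lambda\zeta\Big).\tag{2}$$
*In particular, for every $P$,*
$$\mathbf E\,\mathcal E(\hat h)\le C(\delta_n+\delta_n^2),\qquad \delta_n=\sqrt{\frac{1+\lambda N(\lambda)}{n}}.\tag{3}$$

We always have $\delta_n\le(1+\lambda)/\sqrt n$. The gain arises because a competitive score has $J=O(1/\lambda)$, and against such a score only discriminators of $L_2$ norm $O(\lambda^{-1/2})$ matter.

A function is *homogeneous* if $h(zx)=zh(x)$ for $z>0$. Every ReLU network without intercepts is homogeneous, whatever its size and norm. Let $\mathcal M$ be the infimum of $\sup_P\mathbf E\,\mathcal E(\tilde h)$ over all possibly randomized estimators that return a homogeneous function. Let $\mathcal M_{\rm all}$ be the infimum with no restriction on the returned function. The estimators may also use fresh draws of $A'$.

**Theorem 2 (Lower Bounds).** *Let all activations be ReLU and $p\ge2$. Suppose the discriminator has at least 8 units in its first hidden layer and at least 2 in any later one. For the absolute loss, the following hold.*

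*(a) For all $n$ and $\lambda$,*
$$\mathcal M\ge c\min\bigg\{1,\sqrt{\frac{1+\lambda p\log(1+\lambda/p)}{n}}\bigg\}.$$

*(b) If the first hidden layer of $h$ has $q\ge3$ units, $p\ge3$ and $\lambda\ge C(pq)^5$, then $\mathcal M\ge c\min\{1,\sqrt{\lambda pq\log(\lambda)/n}\}$.*

*(c) For all $n$ and $\lambda$, $\mathcal M_{\rm all}\ge c\min\{1,\sqrt{(1+\lambda)/n}\}$.*

*Part (a) also holds for the cross-entropy loss when $\lambda\min\{\lambda,p\}\ge C\sqrt n$.*

Since $\mathcal E(0)\le1$, part (a) and (3) determine $\mathcal M$ up to constants for fixed hidden widths. Part (b) shows that the number of first-layer weights in $N$ cannot be reduced for large $\lambda$. Part (c) shows that, for fixed $p$, leaving the model class can save at most a factor $\sqrt{\log(e+\lambda)}$.

**Corollary 1 (Consistency Threshold).** *Take the networks of Theorem 2 with fixed hidden widths and either loss, and let $\lambda$ and $p$ depend on $n$. Then $\sup_P\mathbf E\,\mathcal E(\hat h)\to0$ if and only if $\lambda p\log(1+\lambda/p)=o(n)$. If this condition fails, no estimator with values in $\mathcal H$ is uniformly consistent.*

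**Corollary 2 (Loss of Utility and Unfairness).** *In the setting of Theorem 1, with probability at least $1-2e^{-t}$,*
$$R(\hat h)-\min_{\mathcal H}R+\lambda J(\hat h)\le2G+C\bigg(\sqrt{\frac tn}+\lambda\,\frac{N(n)+t}{n}\bigg).$$

Suppose, for example, that some risk minimizer is fair, so that $G=0$. The choice $\lambda=\sqrt n/N(n)$ gives a utility loss of order $n^{-1/2}$ and $J(\hat h)$ of order $N(n)/n$. The earlier theorem certifies nothing below order $n^{-1/2}$ for $J(\hat h)$, at any $\lambda$.

**Remark 1.** Corollary 1 of Sohn et al. (2024) has no sampling term that grows with $\lambda$. Some such term is necessary, as the counterexample in Supplementary C shows.

**Corollary 3 (Separation).** *In Section 3.2, let $\hat\beta$ be computed from independent data. Assume $\beta\ge1/\bar\beta$ and $0\le\hat\beta\le\bar\beta$. Conditionally on $\hat\beta$, inequality (2) holds with $C$ depending also on $\bar\beta$ and with*
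$$\zeta=\frac{N(\lambda/\Gamma)+t}{n}+\|\hat\beta-\beta\|_{L_2(Q_0)}^2.$$

To first order, an error in the density ratio is thus amplified only by $\sqrt\lambda$.

## 5 CONCLUSION

The statistical cost of the sampler-based penalty is linear in $\lambda$ up to $\lambda\asymp p$, and of order $\sqrt{\lambda p\log(1+\lambda/p)/n}$ beyond that point. As in the earlier analysis, the results concern global solutions of the min-max problem. We have not determined the exact cross-entropy rate when $\lambda\min\{\lambda,p\}\ll\sqrt n$, or the dependence on $p$ for estimators that may return non-homogeneous functions.

# Supplementary Materials

## A DETAILS OF THEOREM 1

For a class $\mathcal G$ and a law $S$, let $\mathcal R_S(\mathcal G)=\mathbf E\sup_{g\in\mathcal G}|n^{-1}\sum_{i\le n}\epsilon_ig(Z_i)|$, where the $Z_i$ are i.i.d. from $S$ and the $\epsilon_i$ are independent uniform signs. Besides symmetrization, McDiarmid's inequality and Dudley's entropy integral, we use two published facts.

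- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Applying $K$-Lipschitz maps that vanish at zero, possibly a different one at each sample point, multiplies the Rademacher complexity by at most $2K$.
- **Concentration** (Bousquet, 2002). Let $T=\sup_g|\sum_{i\le k}g(Z_i)|$ for i.i.d. $Z_i$ and a separable class of centered functions, bounded by $M$ and with variances at most $r^2$. With probability at least $1-e^{-t}$, $T\le\mathbf ET+\sqrt{2t(kr^2+2M\mathbf ET)}+Mt/3$. Integrating the tail gives
$$\|T\|_{L^t}\le C_0(\mathbf ET+r\sqrt{kt}+Mt),\qquad t\ge1.\tag{4}$$

### A.1 Reduction to Small Discriminators

Put $\|g\|^2=Pg^2+Qg^2$ and $\Lambda=32+2b^2$. For $r>0$, let $\gamma=r^2/\Lambda$ and
$$\mathcal D_r=\{g\in\mathcal D:\|g\|\le r\},\qquad Z_r=\sup_{h,f:\,\|g\|\le r}|\hat J(h;f)-J(h;f)|.$$

**Lemma 1.** *Every $h\in\mathcal H$ satisfies $\hat J(h)\ge\min\{J(h),\gamma\}-Z_r$. If $J(h)+2Z_r\le\gamma$, then also $\hat J(h)\le J(h)+Z_r$.*

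*Proof.* We have $\log(1+y)\ge y/2$ on $[0,1]$ and $\tanh^2y\ge y^2/(1+y^2)$. Hence, for $|z|\le b$,
$$2\phi(z/2)-\phi(z)=\log\{1+\tanh^2(z/4)\}\ge z^2/\Lambda.$$
Fix $h$. For any $f$ with $\|g\|>r$, let $f_1=rf/\|g\|$. Shrinking the output weights shows that $f_1$ and $f_1/2$ belong to $\mathcal F$. The last display gives
$$J(h;f_1)-J(h;f_1/2)\le J(h;f_1/2)-\gamma.\tag{5}$$

Let $J_r$ be the supremum of $J(h;\cdot)$ over discriminators with $\|g\|\le r$. If $J_r\le\gamma$, the right side of (5) is nonpositive. Concavity of $z\mapsto J(h;zf)$ then gives $J(h;f)\le J(h;f_1)\le J_r$, so $J(h)=J_r$. Thus $J_r\ge\min\{J(h),\gamma\}$ in all cases. The first claim follows from $\hat J(h)\ge J_r-Z_r$.

Under the second hypothesis, (5) gives $\hat J(h;f_1)-\hat J(h;f_1/2)\le J(h)-\gamma+2Z_r\le0$. Concavity gives $\hat J(h;f)\le\hat J(h;f_1)$. The empirical supremum can therefore be restricted to $\|g\|\le r$, which proves the second claim. ∎

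### A.2 Concentration under Resampling

**Lemma 2.** *Under each of (S1)–(S3), with probability at least $1-e^{-t}$,*
$$Z_r\le C_0W_r,\qquad W_r=\mathcal R_P(\mathcal D_r)+\mathcal R_Q(\mathcal D_r)+r\sqrt{t/n}+bt/n.$$

*Proof.* Take $k\le n$ i.i.d. points from $S\in\{P,Q\}$. Let $T_k$ be the supremum over $\mathcal D_r$ of the absolute centered sum of $\phi(g)$, or of $\phi(-g)$. Jensen's inequality, symmetrization and contraction give $\mathbf ET_k\le\mathbf ET_n\le4n\mathcal R_S(\mathcal D_r)$. Since $|\phi(\pm g)|\le|g|$, (4) yields $\|T_k\|_{L^t}\le C_0nW_r$. This handles $P_n-P$, and also $\hat Q-Q$ under (S1).

For the other samplers we use the coloring device of Janson (2004). Fix a permutation $\pi$. The edges $\{i,\pi(i)\}$ with $\pi(i)\ne i$ form disjoint cycles, so they split into three matchings. Within one matching, the triples $(X_i,A_{\pi(i)},Y_i)$ use disjoint records and are i.i.d. from $Q$. The preceding bound applies to each matching, and each fixed point adds at most $2b$ to the centered sum.

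A uniform permutation has at least $k$ fixed points with probability at most $1/k!$. Their number therefore has $L^t$ norm at most $C_0t$. Sampler (S3) is the average of the $n-1$ nontrivial cyclic shifts, which have no fixed points. In all cases, Minkowski's inequality gives $\|Z_r\|_{L^t}\le C_0W_r$. Markov's inequality at the level $e\|Z_r\|_{L^t}$ finishes the proof. ∎

**Proposition 1.** *Let $\varepsilon(r)=4\mathcal R_P(\mathcal L)+b\sqrt{2t/n}+2C_0\lambda W_r$, with $C_0$ from Lemma 2. If $\lambda r^2>\Lambda\{G+\varepsilon(r)\}$, then $\mathcal E(\hat h)\le\varepsilon(r)$ with probability at least $1-2e^{-t}$.*

*Proof.* Let $U=\sup_h|\hat R(h)-R(h)|$. By symmetrization and McDiarmid's inequality, $U\le2\mathcal R_P(\mathcal L)+b\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$. We work on this event and that of Lemma 2, so $2U+2\lambda Z_r\le\varepsilon(r)$.

Let $h^*$ minimize $d(\cdot\,;\lambda)$. Since $\lambda J(h^*)\le G$, the hypothesis gives $J(h^*)+2Z_r<\gamma$. Both parts of Lemma 1 now yield
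$$\begin{aligned}R(\hat h)+\lambda\min\{J(\hat h),\gamma\}&\le\hat R(\hat h)+\lambda\hat J(\hat h)+U+\lambda Z_r\\&\le\hat R(h^*)+\lambda\hat J(h^*)+U+\lambda Z_r\\&\le d(h^*;\lambda)+\varepsilon(r).\end{aligned}$$
The last line equals $\min_{\mathcal H}R+G+\varepsilon(r)$, which is less than $R(\hat h)+\lambda\gamma$. Hence $J(\hat h)<\gamma$, and the left side is $d(\hat h;\lambda)$. ∎

### A.3 Local Complexity of the Networks

**Lemma 3.** *For every law $S$ and every $r>0$, we have $\mathcal R_S(\mathcal L)\le C/\sqrt n$ and*
$$\mathcal R_S(\{g\in\mathcal D:Sg^2\le r^2\})\le C\Big(r\sqrt{N(r^{-2})/n}+N(r^{-2})/n\Big).$$

*Proof.* We first peel off layers as in Neyshabur et al. (2015). For the inputs $z_i$ to a layer, let $T=\mathbf E\sup\|\sum_i\epsilon_iz_i\|$, the supremum being over earlier weights. Initially $T\le B\sqrt n$. Appending $A_i$ adds at most $\sqrt{ln}$, and a linear output multiplies $T$ by at most its norm bound. For a hidden layer with activation $\psi$ and $\|V\|_F\le M$,
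$$\Big\|\sum_i\epsilon_i\psi(Vz_i)\Big\|\le C\sup_{\|v\|\le M}\Big|\sum_i\epsilon_i\psi(v^\top z_i)\Big|.$$
Here $C$ is the square root of the width in general, and $C=1$ for ReLU by homogeneity. By contraction, the layer turns $T$ into at most $C(T+\sqrt n)$. Hence $\mathcal R_S(\mathcal H)$ and $\mathcal R_S(\mathcal D)$ are at most $C/\sqrt n$. The same holds for $\mathcal L$, because $L(y,\cdot)$ is 1-Lipschitz and $L(y,0)\le1$. This proves the lemma when $N(r^{-2})=r^{-2}$.

Otherwise $N(r^{-2})=H(r)$, where $H(\xi)=\sum_\nu k_\nu\log\{e+1/(k_\nu\xi^2)\}$. Consider a $q\times k$ matrix with $\|V\|_F\le1$ acting on a random input with $\|z\|\le1$. Put $\Sigma=\mathbf Ezz^\top$ and $D=(\Sigma+\xi^2I)^{1/2}$, so that $\mathbf E\|(V-V')z\|^2\le\|(V-V')D\|_F^2$. The ellipsoid $\{VD:\|V\|_F\le1\}$ contains the ball of radius $\xi$. By comparing volumes, it has a $\xi$-net of size at most
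$$3^{qk}\det(I+\Sigma/\xi^2)^{q/2}\le3^{qk}\{1+1/(k\xi^2)\}^{qk/2}.$$
The last step uses $\operatorname{tr}\Sigma\le1$ and the arithmetic-geometric mean inequality.

Following Bartlett et al. (2017), cover the layers in order, computing each input from the net points already chosen. All inputs have norm at most $C$, and later layers enlarge errors by a factor at most $C$. Thus the $\xi$-entropy of $\mathcal D$ in $L_2$ of any probability measure is at most $CH(\xi)$.

Let $\mathcal R$ be the complexity to be bounded. Let $\hat r$ be the larger of $r$ and the empirical $L_2$ radius of the class. Symmetrization and contraction give $\mathbf E\hat r^2\le r^2+8b\mathcal R$. The class contains $0$, and $H(y\hat r)\le H(r)\{1+2\log(1/y)\}$ for $0<y\le1$. Dudley's integral therefore gives
$$\mathcal R\le C\,\mathbf E\hat r\,\sqrt{H(r)/n}\le C\sqrt{(r^2+8b\mathcal R)H(r)/n}.$$
Solving for $\mathcal R$, with $b\le C$, proves the claim. ∎

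### A.4 Proof of Theorem 1

If $r^2\ge\Gamma/\lambda$, then $N(r^{-2})\le N(\lambda/\Gamma)$, and Lemma 3 gives
$$\varepsilon(r)\le C_1\big(\sqrt{t/n}+\lambda r\sqrt\zeta+\lambda\zeta\big).\tag{6}$$
Put $y=\Gamma+\sqrt{t/n}+\lambda\zeta$ and choose $r$ by $\lambda r^2=C_2y$, where $C_2\ge1$. Then $G+\varepsilon(r)\le(1+C_1+C_1\sqrt{C_2})y$, so Proposition 1 applies once $C_2$ is large. Moreover,
$$\lambda r\sqrt\zeta=\sqrt{C_2y\lambda\zeta}\le C\big(\sqrt{\Gamma\lambda\zeta}+\sqrt{t/n}+\lambda\zeta\big).$$
This proves (2). For (3), take $\Gamma=1$. Since $\lambda\le1+\lambda N(\lambda)$, the right side of (2) is at most $Ct(\delta_n+\delta_n^2)$. Integrating the tail completes the proof. ∎

## B DETAILS OF THEOREM 2

In the hard instances, every accurate score is slightly unfair at two anchor points. This unfairness can be reduced by giving the anchors' scores to points with the opposite dependence on $A$. Each of $m$ rays hides one such pair among $K$ candidates, and a homogeneous score can use only one candidate per ray. We add up the $m$ testing errors in the manner of Assouad's lemma (Tsybakov, 2009).

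### B.1 Preliminaries

Let $e_0,\dots,e_{p-1}$ be the standard basis and $u_0=Be_0/2$. Let $M$ be the product of the norm bounds of $\mathcal H$, and put
$$s_0=\min\{1/2,BM/10\},\qquad c_1=s_0^2/2000.$$

The *path norm* of $\sum_iw_i(v_i^\top z)_+$ is $\sum_i|w_i|\|v_i\|$. After rescaling the units, it equals the product of the two Frobenius norms. Later layers can carry a positive output through one unit, and a signed output through two. Given enough first-layer units, we obtain two facts:

- $\mathcal F$ contains every such function whose path norm is below a small constant.
- $\mathcal H$ reproduces every such function of path norm at most $M$ on the set where it is positive. The same holds for every linear function of norm at most $M$, with no condition on the widths.

Let the first coordinate of $A$ take the values $a_+=1$ and $a_-=4/5$, and let its other coordinates vanish. Set
$$P(A=a_\pm\mid X)=\{1\pm\mu(X)\}/2,\qquad\mathbf E\mu(X)=0,\qquad Y\perp A\mid X.$$
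Then $A$ is uniform, so fresh draws of $A'$ carry no information. For $\theta=(\theta_+,\theta_-)$, define
$$\Phi(\theta)=\tfrac12\{\phi(\theta_+)-\phi(\theta_-)\},\qquad\Omega(\theta)=\log\cosh(\theta_+/2)+\log\cosh(\theta_-/2).$$
With $\mathbf f(s)=(f(s,a_+),f(s,a_-))$, conditioning on $X$ gives
$$J(h;f)=\mathbf E\big[\mu(X)\,\Phi(\mathbf f(h(X)))-\Omega(\mathbf f(h(X)))\big].\tag{7}$$
The even function $\Psi(z)=\max_\theta\{z\Phi(\theta)-\Omega(\theta)\}$ has maximizer $\theta(z)=(\log(1+z),\log(1-z))$. By (7),
$$J(h)\le\mathbf E\,\Psi\big(\mathbf E[\mu(X)\mid h(X)]\big).\tag{8}$$
We have $\Psi(0)=\Psi'(0)=0$ and $\Psi'(z)=\Phi(\theta(z))$. For $|z|\le1/2$,
$$\Psi''(z)=\frac1{2(1+z)(2+z)}+\frac1{2(1-z)(2-z)}\in[\tfrac12,1].$$
For $0<\alpha\le1/2$, it follows that $\Psi(\alpha)\le\alpha^2/2$, that $\Psi'(\alpha)\ge\alpha/2$, and that
$$\Omega_\alpha:=\Omega(\theta(\pm\alpha))=\alpha\Psi'(\alpha)-\Psi(\alpha)\ge\alpha^2/4.$$
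For $0<\eta\le\alpha/8$, Taylor's theorem gives
$$\Psi(\alpha)-\Psi(\alpha-\eta)-\tfrac34\eta\Psi'(\alpha)\ge\eta\alpha/8-\eta^2/2\ge\eta\alpha/16.\tag{9}$$

**Lemma 4.** *There is $c_2\in(0,1]$ with the following property. Let $s_*\ge s_0/2$, $0<\Delta\le1/20$ and $0<\alpha\le c_2\Delta$, and put $I=(s_*e^{-3\Delta/2},s_*e^{\Delta/2})$. Then some $f\in\mathcal F$ satisfies:*

1. *$\mathbf f(s_*)=\theta(\alpha)$ and $\mathbf f(s_*e^{-\Delta})=\theta(-\alpha)$;*
2. *$\mathbf f=0$ outside the three disjoint intervals $\frac45I$, $I$ and $\frac54I$;*
3. *$\Omega(\mathbf f(s))\le\Omega_\alpha$ and $|\Phi(\mathbf f(s))|\le\Psi'(\alpha)$ for all $s$.*

*Proof.* Let $(T_+,T_-)$ be the continuous piecewise linear map that vanishes outside $I$ and interpolates the two values in item 1. Each coordinate has the form $T_\pm(s)=\sum_{i=1}^4w_{i,\pm}(s-\xi_i)_+$, with $0<\xi_i\le2s_*$ and $|w_{i,\pm}|\le C_0\alpha/(s_*\Delta)$. Define
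$$f(s,a)=\sum_\pm\sum_{i=1}^4w_{i,\pm}(s-\xi_ia/a_\pm)_+.$$
This function has eight units and path norm at most $C_0(1+1/s_*)\alpha/\Delta$. It lies in $\mathcal F$ when $c_2$ is small. We have
$$\mathbf f(s)=\big(T_+(s)+\tfrac54T_-(\tfrac45s),\ \ T_-(s)+\tfrac45T_+(\tfrac54s)\big).$$
Items 1 and 2 follow because $2\Delta<\log(5/4)$.

On $I$, the vector $\mathbf f(s)$ is a convex combination of $0$, $\theta(\alpha)$ and $\theta(-\alpha)$. Item 3 holds there because $\Omega$ is convex and $\phi$ is increasing. On the other two intervals, one coordinate is zero and the other has absolute value at most $\frac54|\log(1-\alpha)|\le1.3\alpha$. Hence $\Omega\le(1.3\alpha)^2/8<\alpha^2/4$. Since $\phi'\le3/4$ on $[-1,1]$, also $|\Phi|\le\frac38(1.3\alpha)<\alpha/2$. ∎

### B.2 The Main Construction

**Proposition 2.** *Let $u_0,u_1,\dots,u_m$ lie on distinct rays in the ball of radius $B$, and let $0<\tau\le1/10$. Suppose that for every $t\in[0,\tau]^m$, some $h\in\mathcal H$ has $h(u_0)=s_0$ and $h(u_j)=s_0e^{t_j}$ for $j=1,\dots,m$. If $\lambda\tau^2\ge C$, then for the absolute loss*
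$$\mathcal M\ge c\min\Big\{1,\sqrt{\lambda m\log(\lambda\tau^2)/n}\Big\}.$$
*For the cross-entropy loss, the same bound holds after subtracting $\tau^2$.*

*Proof.* Set
$$K=\big\lfloor(c_2^2\lambda\tau^2/9)^{1/3}\big\rfloor,\qquad\Delta=\frac\tau{3K},\qquad w=\frac1{8K},$$
$$\alpha=\sqrt{c_1K/\lambda},\qquad\eta=\min\Big\{\alpha/8,\sqrt{Km\log K/(8n)}\Big\}.$$
For $C$ large, we have $K\ge2$, $\log K\ge c\log(\lambda\tau^2)$ and $\alpha\le c_2\Delta$.

*The distributions.* For $\omega\in\{1,\dots,K\}^m$, define $P_\omega$ by the following table, where $\iota\in\{0,1\}$, $1\le j\le m$ and $1\le k\le K$.

| Point | Location | Mass | $\mu$ |
|---|---|---|---|
| anchor | $e^{-\iota\Delta}u_0$ | $w$ | $2\alpha(-1)^\iota$ |
| pair $k$ on ray $j$ | $e^{-(3k+\iota)\Delta}u_j$ | $w/m$ | $-2\eta(-1)^\iota\,\mathbf 1\{k=\omega_j\}$ |
| base | $u_0/2$ | the rest, at least $1/2$ | $0$ |

For the absolute loss, let $Y=s_0/2$ at the base point and let $Y$ be Bernoulli$(1/2)$ elsewhere. For the cross-entropy, let $Y$ be Bernoulli$(\sigma(zs_0))$ at the point $zu_j$, for $j\ge0$. Let $R_*$ be the Bayes risk, which does not depend on $\omega$.

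*A good score.* Choose $h_\omega\in\mathcal H$ with $t_j=3\omega_j\Delta$. Its absolute risk is $R_*$. Its cross-entropy risk is at most $R_*+\tau^2$, because it is within $\tau$ of the Bayes score and the loss has second derivative at most $1/4$.

The level set $\{h_\omega=s_0e^{-\iota\Delta}\}$ consists of one anchor and one point of pair $\omega_j$ on each ray $j$. It has mass $2w$, and the mean of $\mu$ on it is $(-1)^\iota(\alpha-\eta)$. Elsewhere $\mu=0$. By (8),
$$J(h_\omega)\le4w\,\Psi(\alpha-\eta).\tag{10}$$

*An arbitrary score.* We claim that each homogeneous $h$ determines indices $k_j(h)$, not depending on $\omega$, such that under every $P_\omega$,
$$d(h;\lambda)\ge R_*+4\lambda w\Big\{\Psi(\alpha)-\frac{\eta\Psi'(\alpha)}m\sum_{j=1}^m\mathbf 1\{k_j(h)=\omega_j\}\Big\}.\tag{11}$$

Suppose first that $h(u_0)<s_0/2$. At the base point, the score is below $s_0/4$ while the Bayes score is $s_0/2$. The excess risk is then at least $c_1$ for either loss; for the cross-entropy, use $\sigma'\ge1/5$ on $[0,1/2]$. Since $4\lambda w\Psi(\alpha)\le c_1/4$, inequality (11) holds with any indices.

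Otherwise, take $f$ from Lemma 4 with $s_*=h(u_0)$. By homogeneity, the anchors contribute $4w\alpha\Psi'(\alpha)-2w\Omega_\alpha$ to (7). The base point contributes zero.

If $h(u_j)\le0$, ray $j$ also contributes zero. If $h(u_j)>0$, the logarithms of its scores span less than $\tau$. On this scale, the three intervals of Lemma 4 are separated by $\log(5/4)-2\Delta>\tau$, so the scores meet at most one of them. That interval is open with logarithmic length $2\Delta$, whereas points in different pairs are at least $2\Delta$ apart. Hence at most one pair on ray $j$ has $\mathbf f\ne0$. Call its index $k_j(h)$, and take $k_j(h)=1$ if there is none.

By item 3 of Lemma 4, ray $j$ contributes at least
$$-\frac{2w}m\Omega_\alpha-\frac{4w\eta}m\Psi'(\alpha)\,\mathbf 1\{k_j(h)=\omega_j\}.$$
Summing, and using $\alpha\Psi'(\alpha)-\Omega_\alpha=\Psi(\alpha)$, proves (11).

*Testing.* Fix an estimator $\tilde h$, an index $j$, and all coordinates of $\omega$ except $\omega_j$. Let $\mathbb P_k$ be the law of the sample when $\omega_j=k$. Let $\mathbb P_0$ be its law when $\mu$ is set to zero on ray $j$. For one observation, the $\chi^2$ divergence is $(2w/m)(2\eta)^2=\eta^2/(Km)$. Therefore
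$$\mathbf E_0(d\mathbb P_k/d\mathbb P_0)^2\le e^{n\eta^2/(Km)}\le K^{1/8}.$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac1K\sum_k\mathbb P_k\{k_j(\tilde h)=k\}\le\frac{K^{1/16}}K\sum_k\sqrt{\mathbb P_0\{k_j(\tilde h)=k\}}\le K^{-7/16}<\frac34.$$

Average over uniform $\omega$, and combine (9), (10) and (11). For the absolute loss, the average of $\mathbf E\,\mathcal E(\tilde h)$ is at least
$$\frac{\lambda w\eta\alpha}4=\min\bigg\{\frac{c_1}{256},\ \frac1{32}\sqrt{\frac{c_1\lambda m\log K}{8n}}\bigg\}.$$
For the cross-entropy, we subtract $\tau^2$. ∎

### B.3 Proof of Theorem 2

Let $\lambda_0$ be a sufficiently large constant.

**Bounded weights.** For $\lambda\le\lambda_0$, parts (a) and (c) only require the bound $c/\sqrt n$. Take $X=u_0$, a constant $A$, and $Y\sim\text{Bernoulli}(1/2\pm\eta)$. Then $J\equiv0$. Clipping the estimated score $s$ to $[0,1]$ can only lower its risk, which becomes $1/2\pm\eta(1-2s)$. Compare it with the scores $s_0$ and $0$, respectively. The two expected errors sum to at least $2\eta(s_0-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two sample laws. For $\eta=c/\sqrt n$, Pinsker's inequality gives $\mathrm{TV}\le s_0/2$, which proves the bound. From now on, $\lambda>\lambda_0$.

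**Part (a).** Take
$$m=\min\{p-1,\lfloor\lambda/\lambda_0\rfloor\},\qquad\tau=\tfrac1{10}(\lambda m)^{-1/4},\qquad u_j=B(e_0+e_j)/2.$$
Since $\tau\le1/(10\sqrt m)$, the vector $(2s_0/B)\{e_0+\sum_j(e^{t_j}-1)e_j\}$ has norm at most $M$. The corresponding linear function takes the values required by Proposition 2.

Also $\lambda\tau^2=\sqrt{\lambda/m}/100$ is large, so $\log(\lambda\tau^2)\ge\frac14\log(\lambda/m)$. Moreover $m\log(\lambda/m)\ge c\,p\log(1+\lambda/p)$. This is immediate if $m=p-1$; otherwise, use $m\ge\lambda/(2\lambda_0)$ and $p\log(1+\lambda/p)\le\lambda$. Since $\lambda p\log(1+\lambda/p)\ge1$, Proposition 2 proves (a).

For the cross-entropy, the extra hypothesis forces $\lambda>\lambda_0$ and makes $\lambda m/\sqrt n$ as large as we wish. Then $\tau^2=(\lambda m)^{-1/2}/100$ is an arbitrarily small fraction of $\min\{1,\sqrt{\lambda m/n}\}$, and it can be absorbed.

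**Part (b).** Let $q'=\lfloor(q-1)/2\rfloor$ and $\tau=1/(4q^2\sqrt p)$. Use the $m=q'(p-2)\ge pq/12$ points
$$u_{ij}=\tfrac B2\{e_0+(i/q')e_1+e_j\},\qquad1\le i\le q',\quad2\le j\le p-1.$$
Given $t_{ij}\in[0,\tau]$, put $t_{0j}=0$ and $v_i=q'\sum_j(e^{t_{ij}}-e^{t_{i-1,j}})e_j$. The entries of $v_i$ have absolute value at most $1/(2q')$, and $\|v_i\|\le1$. With $z=2x/B$ and $y_i=z_1-(i-\frac12)z_0/q'$, define
$$h(x)=s_0\Big[(z_0)_++\frac1{q'}\sum_{i=1}^{q'}\big\{(y_i+v_i^\top z)_+-(y_i)_+\big\}\Big].$$
This function has at most $q$ units and path norm at most $10s_0/B\le M$. At $u_0$ the sum vanishes. At $u_{ij}$ its first $i$ terms telescope and the rest vanish, so $h(u_{ij})=s_0e^{t_{ij}}$. Since $\lambda\tau^2\ge\lambda^{1/5}/16$, Proposition 2 proves (b).

**Part (c).** Let $x_0=u_0$ and $x_1=e^{-1/40}u_0$, and let $x_2,x_3=\frac12(x_0+x_1)\pm\frac12\|x_0-x_1\|e_1$. Give each point mass $1/4$. Put $\alpha=\sqrt{c_1/\lambda}$ and $\eta=\min\{\alpha/8,c/\sqrt n\}$. For $\omega=\pm1$, let $\mu$ take the values $2\alpha,-2\alpha,-2\eta\omega,2\eta\omega$ at these four points. Let $Y=s_0$ at $x_0$, let $Y=s_0e^{-1/40}$ at $x_1$, and let $Y$ be Bernoulli$(1/2)$ elsewhere.

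The linear score $h_\omega(x)=(2s_0/B)(e_0+\omega e_1)^\top x$ attains the Bayes risk $R_*$. By (8), $J(h_\omega)\le\Psi(\alpha-\eta)$.

Now let $h$ be any function with $R(h)<R_*+c_1$. Its values at $x_0$ and $x_1$ are within $s_0/1000$ of the responses there. Hence $h(x_0)\ge s_0/2$ and $h(x_1)=h(x_0)e^{-\Delta}$ for some $\Delta\in[1/80,1/20]$. Lemma 4 applies because $\lambda_0$ is large, and (7) gives
$$d(h;\lambda)\ge R_*+\lambda\{\Psi(\alpha)-\eta\Psi'(\alpha)\,\omega T(h)\},$$
where
$$T(h)=\frac{\Phi(\mathbf f(h(x_2)))-\Phi(\mathbf f(h(x_3)))}{2\Psi'(\alpha)}\in[-1,1].$$
If $R(h)\ge R_*+c_1$, the same inequality holds with $T(h)=0$, since $\lambda\Psi(\alpha)\le c_1/2$.

The average of $\omega\,\mathbf E_\omega T(\tilde h)$ over $\omega=\pm1$ is at most the total variation distance between the sample laws. By Pinsker's inequality, this is at most $3/4$ when $c$ is small. By (9), the average error is at least $\lambda\eta\alpha/16\ge c\min\{1,\sqrt{\lambda/n}\}$. ∎

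## C DETAILS OF THE COROLLARIES

**Proof of Corollary 1.** Sufficiency follows from (3), and necessity from Theorem 2(a). It remains to check the extra hypothesis for the cross-entropy. Since $\log(1+z)\le\min\{z,\sqrt z\}$, for $\lambda\ge1$ we have
$$\lambda p\log(1+\lambda/p)\le(\lambda\min\{\lambda,p\})^{3/2}.$$
Along a subsequence where the left side is at least a constant times $n$, we have $\lambda\to\infty$ and hence $\lambda\min\{\lambda,p\}/\sqrt n\to\infty$. ∎

**Proof of Corollary 2.** The left side equals $G+\mathcal E(\hat h)$. Apply (2) with $\Gamma=G+\lambda/n$, so that $\zeta\le\{N(n)+t\}/n$. Then use $C\sqrt{\Gamma\lambda\zeta}\le\Gamma+C^2\lambda\zeta/4$. ∎

**Proof of Corollary 3.** The measure $Q=\beta Q_0$ is a probability measure with the same $(A,Y)$ marginal as $P$. Thus $J(0)=0$ and $G\le1$. Since $\hat\beta\ge0$, the map $z\mapsto\hat J(h;zf)$ is still concave, so Lemma 1 holds unchanged.

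Every $g\in\mathcal D_r$ has $Q_0g^2\le\bar\beta r^2$. Consequently,
$$|Q_0\{(\hat\beta-\beta)\phi(-g)\}|\le\bar\beta^{1/2}\,r\,\|\hat\beta-\beta\|_{L_2(Q_0)}.$$
At each point, the map $z\mapsto\hat\beta\phi(-z)$ is $\bar\beta$-Lipschitz and vanishes at zero. The proofs of Lemmas 2 and 3 therefore apply under $Q_0$, with $y$ as an additional bounded input. They give $Z_r\le C(r\sqrt\zeta+\zeta)$ with probability at least $1-e^{-t}$, for any fixed $r$ with $r^2\ge\Gamma/\lambda$. Proposition 1 thus holds with $\varepsilon(r)$ equal to the right side of (6), and Section A.4 completes the proof. ∎

**The counterexample of Remark 1.** Take $B=p=l=1$, $\mathcal H=\{vx:|v|\le1\}$, the absolute loss and sampler (S1). Let the discriminator have one hidden layer of at least two ReLU units. Let $X$ and $A$ be independent Bernoulli$(1/2)$ variables, and let $Y=X$. Then $J\equiv0$, so the earlier corollary asserts a utility loss of order $n^{-1/2}$ uniformly in $\lambda$.

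At $h=0$, a discriminator matters only through $\theta=f(0,1)$, and the empirical maximizer $\hat\theta$ tends to zero in probability. For $v\in[1/2,1]$, consider $f(s,a)=\hat\theta\,(a)_++\theta'(s-a)_+$. Its second term is nonzero only on the cell $(x,a)=(1,0)$.

With probability tending to one, this cell has different counts under $P_n$ and $\hat Q$, and $f\in\mathcal F$ for all small $\theta'$. A small $\theta'$ of the appropriate sign then gives $\inf_{v\ge1/2}\hat J(vx)>\hat J(0)$. For each large $n$, a sufficiently large $\lambda$ therefore forces $\hat v<1/2$ with probability at least $0.9$. On that event, the utility loss $(1-\hat v)/2$ exceeds $1/4$. ∎
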